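\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The Length of Constrained Tensor Recovery]
{The Worst-Case Length of Tensor Recovery on Semialgebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many terms are needed to solve $m$ linear equations
by a real symmetric tensor of order $d\ge 3$, when the decomposing vectors must
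lie in a semialgebraic set of codimension $c$. For fixed $d$, the worst-case
number is
\[
(1+o(1))\,\min\Big\{m,\ \Big(\frac{m^{d-1}}{d!}\Big)^{1/d}+\frac{c^d}{d!}\Big\}
\]
as $m\to\infty$, uniformly in $c$. The upper bound holds for every solvable
system. It does not depend on the number of variables or on the degrees of the
constraints.
\end{abstract}

\subjclass[2020]{Primary: 15A69, 14N07; Secondary: 14P10, 90C23.}
\keywords{tensor recovery, signed measure, decomposition length, codimension}

\maketitle

\section{Introduction}

A tensor recovery problem asks for a symmetric tensor with a short decomposition
and with prescribed linear measurements. Let $\mF_1,\dots,\mF_m$ be real
symmetric tensors of order $d$ on $\R^n$, and let $K$ be a nonempty semialgebraic
subset of the unit sphere $\Sph^{n-1}$. Huang, Nie and Wang \cite{HNW} look for
solutions of
\begin{equation}\label{trp}
\langle \mF_i,\mA\rangle=b_i,\quad i=1,\dots,m,
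\end{equation}
that are \emph{$K$-decomposable}, i.e.,
\begin{equation}\label{dec}
\mA=\sum_{j=1}^r\lambda_j u_j^{\otimes d},\qquad u_j\in K,\quad \lambda_j\in\R.
\end{equation}
The number $r$ is the \emph{length}. We call \eqref{trp} \emph{solvable} if it has
a solution \eqref{dec} of some length. In terms of the forms
$f_i(x)=\langle\mF_i,x^{\otimes d}\rangle$, the equations read
\begin{equation}\label{mom}
\sum_{j=1}^r\lambda_jf_i(u_j)=b_i,\quad i=1,\dots,m.
\end{equation}
So they prescribe $m$ moments of a signed measure on $K$.

By linear algebra, a solvable system has a solution of length at most $m$. The
same bound is given in \cite[Proposition~3.1]{HNW} for positive measures that
minimize a generic objective, and shorter lengths are observed there in
experiments. The bound $m$ is attained for suitable finite sets $K$. However,
the sets in the examples of \cite{HNW} have the form
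\begin{equation}\label{K}
K=\{x\in\Sph^{n-1}:\ h_i(x)=0\ (i\in\mathcal E),\ g_j(x)\ge0\ (j\in\mathcal I)\},
\end{equation}
with homogeneous constraints of which only a few are equalities. This suggests a
question: \emph{what length can be guaranteed from the number of linear equations
and the number of equality constraints alone?}

We say that $K$ has \emph{codimension at most $c$} if its local dimension is at
least $n-1-c$ at each of its points. The set \eqref{K} has this property with
$c=|\mathcal E|$ when the linear independence constraint qualification holds on
it, however many inequalities there are. Let $\ell_d(m,c)$ be the least $r$ such
that every solvable system of $m$ equations has a solution of length at most $r$,
for all $n$ and all $K$ of codimension at most $c$. The question is to find
$\ell_d(m,c)$.

\subsection*{Known bounds on lengths}

For $d=2$, a feasible semidefinite program with $m$ equations has a solution of
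rank at most $\sqrt{2m}$ (see Barvinok \cite{Bar} and Pataki \cite{Pat}). For
$d\ge3$, most work treats the case in which $K=\Sph^{n-1}$ and every entry of
$\mA$ is prescribed. The generic complex rank is then given by the
Alexander--Hirschowitz theorem \cite{AH}, and it is asymptotic to $n^{d-1}/d!$.
Blekherman and Teitler \cite{BT} showed that the maximal real rank is at most
twice the generic complex rank. For nonsymmetric $n\times n\times n$ tensors,
Buczy\'nski and Micha{\l}ek \cite{BM} recently removed this factor two: the maximal
rank is $n^2/3+O(n^{3/2})$. Blomenhofer and Casarotti \cite{BC} estimated generic
ranks for varieties that are invariant under an irreducible group action.

These results do not determine $\ell_d(m,c)$. The system \eqref{trp} need not have
any symmetry, its secant varieties may be highly defective, and $b$ need not be
generic. Moreover, $K$ may be curved and disconnected.

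\subsection*{Contributions}

Fix $d\ge3$ and put
\begin{equation}\label{theta}
\kappa:=(d!\,m)^{1/d},\qquad
\Theta:=\frac m\kappa+\frac{c^d}{d!}=\frac{\kappa^{d-1}+c^d}{d!}.
\end{equation}
We prove that
\begin{equation}\label{main}
\frac{\kappa}{\kappa+2}\,\min\{m,\Theta\}\ \le\ \ell_d(m,c)\ \le\
\min\big\{m,\ \Theta+C\,\Theta^{1-1/d^3}\big\},
\end{equation}
where $C$ depends only on $d$. Hence $\ell_d(m,c)\sim\min\{m,\Theta\}$ as
$m\to\infty$, uniformly in $c$. To our knowledge, neither the dependence on $c$
nor the leading constant for arbitrary systems was known. In more detail:

\begin{enumerate}[label=(\roman*)]
\item Constraints cost nothing to leading order when $c=o(m^{(d-1)/d^2})$. For
every such $K$ of dimension at least $\kappa$, the worst-case length is
asymptotic to $m/\kappa=(m^{d-1}/d!)^{1/d}$. Only $o(m/\kappa)$ of the
coefficients have to be negative.

\item Beyond this threshold, the cost $c^d/d!$ of the constraints is added to the
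cost $m/\kappa$ of the equations. Both must be paid in full on a single set of
the form \eqref{K}, until their sum reaches $m$.
\end{enumerate}

Section~\ref{s2} collects the tools. Section~\ref{s3} treats signed moments
without constraints. Section~\ref{s4} passes to a general set $K$ and proves the
upper bound in \eqref{main}. The lower bound is proved in Section~\ref{s5}.

\section{Preliminaries}\label{s2}

\subsection*{Notation}

The order $d\ge3$ is fixed. The letter $C$ stands for positive constants that
depend only on $d$ and may change from line to line. We write $\mH_n$ for the space
of real forms of degree $d$ in $n$ variables, $W^*$ for the dual of a space $W$,
and $\mathbf e_i$ for the standard basis vectors. The tangent space of a manifold
$Y$ at $y$ is $T_yY$, and $\N=\{0,1,2,\dots\}$.

Semialgebraic maps do not increase dimension, and a semialgebraic subset of $\R^N$
of dimension less than $N$ is nowhere dense (see \cite[Section~2.8]{BCR}). We also
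use the following two theorems.

\begin{thm}[{\cite[Proposition~2.9.10]{BCR}}]\label{strat}
Every semialgebraic set is a finite disjoint union of semialgebraic analytic
submanifolds, each analytically diffeomorphic to an open cube.
\end{thm}

A set $M$ of monomials of degree $d$ is \emph{strongly stable} if
$x_{i_1}\cdots x_{i_d}\in M$ implies $x_{l_1}\cdots x_{l_d}\in M$ whenever
$l_1\le i_1,\dots,l_d\le i_d$.

\begin{thm}[{Galligo; see \cite[Section~15.9]{Eis}}]\label{gin}
For each subspace $U\subseteq\mH_n$, there is an invertible real matrix $A$ such
that the lexicographic leading monomials of the forms $f(Ax)$, $0\ne f\in U$, make
up a strongly stable set.
\end{thm}

For $k,e\ge1$, let $P_{k,e}:=\{\alpha\in\N^k:\alpha_1+\dots+\alpha_k=e\}$. For
$\alpha\in P_{k,e}$, the form
\begin{equation}\label{lagr}
\prod_{i=1}^k\prod_{a=0}^{\alpha_i-1}\Big(z_i-\frac ae(z_1+\dots+z_k)\Big)
\end{equation}
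has degree $e$. It is nonzero at $\alpha$ and vanishes on the rest of $P_{k,e}$.
By a dimension count, a form of degree $e$ that vanishes on $P_{k,e}$ is zero.

Let $W$ be a finite dimensional space of smooth functions on a disjoint union of
manifolds. A list of weights $\lambda_j\in\R$ and nodes $u_j$, $j=1,\dots,r$, is
called a \emph{regular null rule} of length $r$ for $W$ if
\begin{enumerate}[label=(\alph*)]
\item $\sum_j\lambda_jf(u_j)=0$ for all $f\in W$;
\item no nonzero $f\in W$ has $f(u_j)=0$ and $\lambda_j\,df(u_j)=0$ for all $j$.
\end{enumerate}
Repeated nodes and zero weights are allowed. These conditions say that the map
\[
(\lambda,u)\ \longmapsto\ \Big(f\mapsto\sum_j\lambda_jf(u_j)\Big)\in W^*
\]
vanishes at the rule and has a surjective differential there. Its image then
contains a neighborhood of the origin. By scaling the weights, the image is all of
$W^*$. This use of a nonsingular zero of a homogeneous map is classical.

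\section{Signed moment recovery without constraints}\label{s3}

In this section, we construct a short regular null rule for an arbitrary space of
polynomials of degree at most $d$. Condition (a) can always be met by listing each
node twice, with weights $1$ and $-1$. This is the infinitesimal version of the
argument in \cite{BT}, and it loses a factor two. We use instead a block of nodes
that can be cancelled by far fewer additional ones. For $k\ge1$, put
\[
P:=P_{k,d-1},\qquad s:=|P|=\binom{k+d-2}{d-1},\qquad q:=k^{d-1}.
\]
Note that $q/(d-1)!\le s\le q$.

\begin{lem}\label{block}
There are at most $Ck^{\lfloor d/2\rfloor}$ nonzero vectors $w_l\in\R^k$ and
scalars $\mu_l$ such that
\begin{equation}\label{null}
\sum_{\alpha\in P}\alpha^{\otimes d}+\sum_l\mu_lw_l^{\otimes d}=0.
\end{equation}
\end{lem}

\begin{proof}
The form $\sum_{\alpha\in P}(\alpha^Tz)^d$ is symmetric in $z_1,\dots,z_k$. So it
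is a linear combination of products $p_{\nu_1}p_{\nu_2}\cdots$ of the power sums
$p_\nu=\sum_iz_i^\nu$, where $(\nu_1,\nu_2,\dots)$ runs over the partitions of $d$.
At most $\lfloor d/2\rfloor$ factors have $\nu_i\ge2$. Expanding only these factors
gives at most $k^{\lfloor d/2\rfloor}$ products of $d$ linear forms. By
polarization, each of them is a real combination of at most $2^d$ powers of linear
forms.
\end{proof}

For $E\in\R^{n\times k}$ and $f\in\mH_n$, let $D_Ef$ be the polynomial vector
$(\nabla f)(Ez)$ in $z\in\R^k$. Its entries are forms of degree $d-1$, so
\begin{equation}\label{sing}
D_Ef=0\quad\Longleftrightarrow\quad \nabla f(E\alpha)=0\ \text{ for all }\alpha\in P.
\end{equation}
For a subspace $U\subseteq\mH_n$, define
\[
\tau(U):=\max_E\ \rank\big(D_E|_U\big).
\]
This is the number of conditions that one block imposes on $U$. The next lemma
shows that, among large spaces of a given dimension, the full spaces $\mH_n$ have
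asymptotically the smallest $\tau$. The reduction to strongly stable sets is the
usual method for bounds of Macaulay--Green type (see \cite{Gre}).

\begin{lem}\label{mac}
If $\xi\ge q$ and $\tau(U)\le s\xi$, then
$\dim U\le \xi^d/d!+Cq\,\xi^{d-1}$.
\end{lem}

\begin{proof}
Unused variables do not change $\tau(U)$, so assume $n\ge k$. The condition
$\tau(U)\le s\xi$ defines a closed subset of the Grassmannian, and it is invariant
under invertible linear substitutions. The span of the leading monomials of a space
is its limit under $x_i\mapsto\zeta^{(d+1)^{n-i}}x_i$ as $\zeta\to\infty$. By
Theorem~\ref{gin}, we may thus assume that $U$ is spanned by a strongly stable
set $M$.

Write monomials as $x_{i_1}\cdots x_{i_d}$ with $i_1\le\dots\le i_d$. Let $M_j$
consist of those in $M$ that have exactly $j$ indices at most $k$, and let
$M':=M_{d-1}\cup M_d$. For $E=[\mathbf e_1\ \cdots\ \mathbf e_k]$, the kernel of
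$D_E|_U$ is spanned by $M\setminus M'$. Hence
\begin{equation}\label{Mp}
|M'|\le s\xi\le q\xi.
\end{equation}

Suppose $x_{i_1}\cdots x_{i_d}\in M_0$. Then $M'$ contains the $s(i_d-k)$ distinct
monomials $x_1^{\alpha_1}\cdots x_k^{\alpha_k}x_l$ with $\alpha\in P$ and
$k<l\le i_d$. By \eqref{Mp}, all the indices $i_1,\dots,i_d$ lie in $(k,k+\xi]$.
Therefore
\[
|M_0|\le(\xi+d)^d/d!\le \xi^d/d!+C\xi^{d-1}.
\]

Suppose next that $x_{i_1}\cdots x_{i_d}\in M_j$ with $1\le j\le d-2$. Then $M'$
contains $x_{l_1}\cdots x_{l_d}$ whenever $l_a\le\min\{i_a,k\}$ for $a<d$ and
$l_d\le i_d$. Each monomial arises from at most $d!$ such tuples. So \eqref{Mp}
gives $i_1\cdots i_j\,k^{d-1-j}\,i_d\le d!\,k^{d-1}\xi$. Each of the last $d-j$
indices is at most $i_d$, and thus
\[
|M_j|\le\sum_{i_1,\dots,i_j\ge1}\Big(\frac{d!\,k^j\xi}{i_1\cdots i_j}\Big)^{d-j}
\le C\xi^d\Big(\frac{k^{d-j}}{\xi}\Big)^{j}\le Cq\,\xi^{d-1}.
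\]
The series converges since $d-j\ge2$, and the last step uses
$k^{d-j}\le q\le\xi$. Adding these estimates to \eqref{Mp} proves the lemma.
\end{proof}

Choosing blocks greedily would lose a constant factor, because the guarantee of
Lemma~\ref{mac} weakens as the remaining space shrinks. The following lemma avoids
this loss. Its exchange step is the stationarity argument of \AA dlandsvik
\cite{Adl}, Nenashev \cite{Nen}, and Blomenhofer and Casarotti
\cite[Lemma~3.2]{BC}. A hypothesis on all subspaces takes the place of the
irreducible group action in \cite{BC}.

\begin{lem}\label{stat}
Let $W\subseteq\mH_n$ have dimension at most $m$, and let $\Gamma>0$. Suppose
$\dim U\le\Gamma\tau(U)$ for every subspace $U\subseteq W$. Then there is
$J\le\Gamma+m/\Gamma$ such that
\[
W\cap\ker D_{E_1}\cap\dots\cap\ker D_{E_J}=\{0\}
\]
for all $(E_1,\dots,E_J)$ in a dense open set.
\end{lem}

\begin{proof}
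Let $\mathbb F\subset\R$ be the field generated by the coefficients of a basis of
$W$. Call a tuple of matrices \emph{generic} if its entries are algebraically
independent over $\mathbb F$. Let $S_E\subseteq W^*$ be the annihilator of
$W\cap\ker D_E$. The dimension of $S_{E_1}+\dots+S_{E_j}$ is the rank of a matrix
whose entries are polynomials over $\mathbb F$. Its maximum $\sigma_j$ is attained
on a dense open set that contains all generic tuples. Put $\sigma_0:=0$ and
$\delta_j:=\sigma_j-\sigma_{j-1}$. For generic $(E_1,\dots,E_{j-1},E)$,
\begin{equation}\label{cap}
\dim\big(S_E\cap(S_{E_1}+\dots+S_{E_{j-1}})\big)=\sigma_1-\delta_j.
\end{equation}
Hence $\delta_1\ge\delta_2\ge\cdots$. The hypothesis, applied to the common kernel,
shows that $\delta_j>0$ as long as $\sigma_{j-1}<\dim W$. Let $J$ be the first index
with $\sigma_J=\dim W$.

We claim that $\delta_j=\delta_{j+1}>0$ implies $j+1\le\Gamma$. Fix a generic tuple
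$(E_1,\dots,E_{j-1})$. The matrices $E$ that extend it to a generic tuple form a
dense set $\Omega$. Define
\[
V_E:=S_E\cap(S_{E_1}+\dots+S_{E_{j-1}}),\qquad V:=\sum_{E\in\Omega}V_E,
\]
and let $U\subseteq W$ be the annihilator of $V$. For $E\in\Omega$, \eqref{cap}
gives
\[
\rank(D_E|_U)=\dim\big((S_E+V)/V\big)\le\delta_j.
\]
By density, $\tau(U)\le\delta_j$.

The space $V$ is already the sum of the $V_E$ over a finite set
$\Omega_0\subset\Omega$. Choose $E'_1,\dots,E'_{j+1}$ whose entries are
algebraically independent over the field generated by $\mathbb F$ and the entries
of $E_1,\dots,E_{j-1}$ and of the matrices in $\Omega_0$. Fix $E\in\Omega_0$.
By \eqref{cap} and $\delta_j=\delta_{j+1}$, the intersection of $S_E$ with the sum
of any $j-1$ or any $j$ of the spaces $S_{E_i},S_{E'_i}$ has the same dimension.
So the intersection does not change when we add one summand to $j-1$ of them and
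then delete another. After $j-1$ such exchanges, we see that $V_E$ lies in the sum
of any $j-1$ of the spaces $S_{E'_i}$. The same then holds for $V$.

Each $S_{E'_i}$ has dimension $\delta_{j+1}=\delta_j$ modulo the sum of the other
$j$ primed spaces, and that sum contains $V$. So its dimension modulo
$V+\sum_{l<i}S_{E'_l}$ is at least $\delta_j$. Summing over $i$ gives
\[
(j+1)\delta_j\le\dim(W^*/V)=\dim U\le\Gamma\delta_j,
\]
which proves the claim.

By the claim, the $\delta_j$ with $\Gamma<j\le J$ are distinct positive integers.
They satisfy $\delta_j\le m/j<m/\Gamma$. Hence $J\le\Gamma+m/\Gamma$.
\end{proof}

\begin{thm}\label{free}
Let $W$ be a space of polynomials of degree at most $d$ on $\R^N$, with
$\dim W\le m$. Then $W$ has a regular null rule of length at most
\[
m/\kappa+C\kappa^{d-1-1/9}.
\]
All but at most $C\kappa^{d-1-1/9}$ of its weights are positive.
\end{thm}

\begin{proof}
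Homogenize with a new first variable, so that $W\subseteq\mH_{N+1}$. Take
$k=\lceil\kappa^{1/(3d-3)}\rceil$. Then $\kappa^{1/3}\le q\le C\kappa^{1/3}$. For a
nonzero subspace $U\subseteq W$, we have $\tau(U)\ge1$. Put $\xi=\tau(U)/s$. We
estimate $s\dim U/\tau(U)=\dim U/\xi$ in three cases.
\begin{itemize}
\item If $\xi\ge\kappa$, it is at most $m/\kappa$.
\item If $q\le\xi<\kappa$, it is at most $\kappa^{d-1}/d!+Cq\kappa^{d-2}$, by
Lemma~\ref{mac}.
\item If $\xi<q$, Lemma~\ref{mac} with $q$ in place of $\xi$ gives
$\dim U\le Cq^d$. So it is at most $Cq^{d+1}\le C\kappa^{(d+1)/3}$.
\end{itemize}
Since $(d+1)/3\le d-5/3$, Lemma~\ref{stat} applies with
$s\Gamma=m/\kappa+C\kappa^{d-5/3}$. As $m/\Gamma\le s\kappa$, it gives
\begin{equation}\label{Js}
Js\le s\Gamma+s^2\kappa\le m/\kappa+C\kappa^{d-4/3}.
\end{equation}

Choose $E_1,\dots,E_J$ in the dense open set of Lemma~\ref{stat}, such that their
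first rows are positive and every $E_iw_l$ has a nonzero first coordinate. Take the
nodes $E_i\alpha$ with weight $1$, and the nodes $E_iw_l$ with weight $\mu_l$.
Condition (a) follows from \eqref{null}. Condition (b) follows from \eqref{sing}
and Lemma~\ref{stat}. Since $\lfloor d/2\rfloor\le 2(d-1)/3$ for $d\ge3$, the
number of nodes $E_iw_l$ is at most
\[
CJq^{2/3}\le CJs\,\kappa^{-1/9}\le C\kappa^{d-1-1/9}.
\]
Together with \eqref{Js}, this gives the stated length.

Finally, replace each node $\gamma\cdot(1,t)$ of weight $\lambda$ by the node
$t\in\R^N$ of weight $\lambda\gamma^d$. This preserves (a). It also preserves (b),
because a polynomial that vanishes with its gradient at $t$ has a homogenization
that does so at $\gamma\cdot(1,t)$. The nodes $E_i\alpha$ have $\gamma>0$, so their
weights remain positive.
\end{proof}

\begin{exm}
For $d=3$ and $p_1=z_1+\dots+z_k$, the identity \eqref{null} can be taken as
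\[
\sum_{i\le j}(z_i+z_j)^3=(k+4)\sum_iz_i^3
+\frac12\sum_i\big((p_1+z_i)^3+(p_1-z_i)^3\big)-kp_1^3.
\]
So $\binom{k+1}{2}$ nodes are cancelled by $3k+1$ others.
\end{exm}

\section{Tensor recovery on a constraining set}\label{s4}

Let $K\subseteq\Sph^{n-1}$ have codimension at most $c$. Let $K_1,K_2,\dots$ be
those manifolds in Theorem~\ref{strat} whose dimension is at least $n-1-c$. Their
union $K^\circ$ is dense in $K$. Each cone $Y_j:=\{\gamma u:\gamma>0,\ u\in K_j\}$
is a connected analytic submanifold of $\R^n$ of codimension at most $c$.

Let $W\subseteq\mH_n$ have dimension at most $m$, and assume that no nonzero
$f\in W$ vanishes on $K$. Fix a point $p\in K_1$ and an analytic local
parametrization $\varphi$ of $K_1$ with $\varphi(0)=p$. The blocks of
Section~\ref{s3} need not fit into $K$. We will place a very small copy of them in
the chart $\varphi$, where they control the Taylor coefficients of order at most
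$d$. What remains is the space
\[
U_0:=\{f\in W:\ f(\varphi(t))=O(\|t\|^{d+1})\ \text{as } t\to0\}.
\]
The space $U_0$ may be almost all of $W$, but we show that it has a short regular
null rule.

For a subspace $U\subseteq W$ and a point $u\in K_j$, define
\[
U(u):=\{f\in U:\ f(u)=0,\ d(f|_{K_j})(u)=0\},\qquad
\rho(U):=\max_{u\in K^\circ}\dim\big(U/U(u)\big).
\]
By Euler's identity, $\dim(U/U(u))$ is the rank of the evaluation map
$\ev:Y_j\to U^*$ at each point of the ray through $u$.

\begin{lem}\label{flat}
Let $U\subseteq U_0$ be a subspace and let $\nu=\rho(U)+c+2$. Then
\[
\dim U\le\binom{\nu+d-1}{d}-\binom{\nu-c+d-1}{d}
\le\min\Big\{c\,\nu^{d-1},\ \frac{(\nu+d)^d}{d!}\Big\}.
\]
\end{lem}

\begin{proof}
Let $\mathcal G$ be the affine space of $n\times\nu$ matrices with first column
$p$. We first show that, for each $j$ and for all $G$ in a dense open subset of
$\mathcal G$,
\begin{equation}\label{inj}
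f\in U,\quad f\circ G=0\quad\Longrightarrow\quad f|_{Y_j}=0.
\end{equation}
Choose $y\in Y_j$ at which $\ev$ has its largest rank $\rho_j\le\rho(U)$. By the
constant rank theorem, $\ev$ maps a neighborhood $O$ of $y$ in $Y_j$ onto a manifold
$Z\subset U^*$ of dimension $\rho_j$. Choose $G_0\in\mathcal G$ with second column
$y$. Let its last $\rho(U)+c$ columns include a basis of a complement of $T_yY_j$,
and $\rho_j$ vectors of $T_yY_j$ with independent images under the differential of
$\ev$. Then $G_0$ is transversal to $O$ at $\mathbf e_2$, and
$\ev\circ\, G_0:G_0^{-1}(O)\to Z$ is a submersion there. By the implicit function
theorem, each $G$ near $G_0$ has these two properties at some point near
$\mathbf e_2$.

For such $G$, suppose $f\in U$ and $f\circ G=0$. As a linear function on $U^*$, $f$
vanishes on a nonempty open subset of $Z$. So it vanishes on a nonempty open subset
of $Y_j$, and hence on $Y_j$ by analyticity. Thus \eqref{inj} holds near $G_0$. Now
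\eqref{inj} says that the linear maps $f\mapsto f\circ G$ and
$f\mapsto(f\circ G,f|_{Y_j})$ have the same rank on $U$. Both are polynomial in
$G$, so each rank is constant on a dense open subset of $\mathcal G$. Therefore
\eqref{inj} holds on a dense open subset.

Fix $G$ that satisfies \eqref{inj} for all $j$ and also the generic condition
$G(\R^\nu)+T_pY_1=\R^n$. Since $K^\circ$ is dense in $K$, the map
$f\mapsto f\circ G$ embeds $U$ in $\mH_\nu$. Near $\mathbf e_1$, the set
$Y':=G^{-1}(Y_1)$ is a manifold of dimension at least $\nu-c$. For $f\in U$, we have
$f(\gamma\varphi(t))=\gamma^df(\varphi(t))=O(\|t\|^{d+1})$ near $\gamma=1$. So all
derivatives of $(f\circ G)|_{Y'}$ of order at most $d$ vanish at $\mathbf e_1$.

Choose $\nu-c$ linear forms on $\R^\nu$ that are independent on
$T_{\mathbf e_1}Y'$. They are part of a local coordinate system on $Y'$. A nonzero
form of degree $d$ in these coordinates has a nonzero derivative of order at most
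$d$ at $\mathbf e_1$. Such forms span a subspace of $\mH_\nu$ of dimension
$\binom{\nu-c+d-1}{d}$, and it meets the image of $U$ only in zero. This proves the
first inequality. The difference of binomial coefficients counts the monomials of
degree $d$ that are divisible by one of $c$ given variables, which gives the second.
\end{proof}

\begin{prop}\label{rest}
The space $U_0$ has a regular null rule on $K^\circ$ of length at most
\[
\frac{c^d}{d!}+C\Big(c^{d-1/2}+c^{\frac1{d-1}}\,m^{\frac{d-2}{d-1}}\Big).
\]
\end{prop}

\begin{proof}
If $c=0$, then $U_0=\{0\}$ by Lemma~\ref{flat}. Let $c\ge1$. As long as
$\rho(U_i)\ge\sqrt c$, choose a point $v_i\in K^\circ$ attaining $\rho(U_i)$, and
set $U_{i+1}:=U_i(v_i)$. Let $U_I$ be the space at which this process stops.

Consider the steps with $a\le\rho(U_i)<2a$, where $a=2^l\sqrt c$ and $l\in\N$. Each
lowers the dimension by at least $a$. By Lemma~\ref{flat}, applied at the first of
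them, their number is at most
\[
a^{-1}\min\{m,\ c(2a+c+2)^{d-1}\}.
\]
The terms with $a\le c$ add up to at most $Cc^{d-1/2}$. A term with $a>c$ is at most
$C\min\{m/a,\ ca^{d-2}\}$. Since $d\ge3$, these bounds decay geometrically on both
sides of $a=(m/c)^{1/(d-1)}$. Hence
\[
I\le C\Big(c^{d-1/2}+c^{\frac1{d-1}}\,m^{\frac{d-2}{d-1}}\Big).
\]
Since $\rho(U_I)<\sqrt c$, Lemma~\ref{flat} also gives
\[
\dim U_I\le(c+\sqrt c+2+d)^d/d!\le c^d/d!+Cc^{d-1/2}.
\]
Evaluations at points of $K^\circ$ span $U_I^*$. Choose $\dim U_I$ points whose
evaluations form a basis, and give them weight zero. Add each $v_i$ twice, with
weights $1$ and $-1$. Condition (a) is clear. A form in $U_0$ that satisfies the
equations in (b) lies in $U_I$ and vanishes at the nodes of weight zero, so it is
zero. The length is $\dim U_I+2I$.
\end{proof}

We now join the two rules. The rule from Section~\ref{s3} is null only for leading
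Taylor terms, so the two must be placed at different scales.

\begin{thm}\label{upper}
Let $d\ge3$, and let $K\subseteq\Sph^{n-1}$ be semialgebraic of codimension at most
$c$. Every solvable system \eqref{trp} has a solution \eqref{dec} with
\[
r\le\Theta+C\,\Theta^{1-1/d^3},
\]
in which at most $c^d/d!+C\,\Theta^{1-1/d^3}$ coefficients are negative.
\end{thm}

\begin{proof}
Keep a maximal subfamily of the $f_i$ that is linearly independent on $K$, and let
$W$ be its span. Since the system is solvable, the other equations in \eqref{mom}
follow from these. It suffices to represent every element of $W^*$.

Filter $W$ by the order of vanishing of $f\circ\varphi$ at $0$. A basis adapted to
this filtration consists of a basis $(\psi_{i'})$ of $U_0$ and of forms $\phi_i$
with
\[
\phi_i(\varphi(t))=a_i(t)+O(\|t\|^{d_i+1}),\qquad d_i\le d,
\]
where the $a_i$ are linearly independent and $a_i$ is homogeneous of degree $d_i$.
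Let $(\lambda^0,t^0)$ be the rule of Theorem~\ref{free} for the span of the $a_i$.
Let $(\mu^0,v^0)$ be the rule of Proposition~\ref{rest}. For $(\lambda,t,\mu,v)$
near $(\lambda^0,t^0,\mu^0,v^0)$, with each $v_l$ in the manifold that contains
$v_l^0$, and for small $\eps\ne0$, consider the functional
\[
L(f):=\sum_j\lambda_jf\big(\varphi(\eps^2t_j)\big)+\eps^{2d+1}\sum_l\mu_lf(v_l).
\]
All its nodes lie in $K$. Define
\[
\Psi_\eps(\lambda,t,\mu,v):=
\Big(\big(\eps^{-2d_i}L(\phi_i)\big)_i,\ \big(\eps^{-2d-1}L(\psi_{i'})\big)_{i'}\Big).
\]
We have $2d+1>2d_i$, and the analytic function $\psi_{i'}(\varphi(\eps^2t))$ is
divisible by $\eps^{2d+2}$. So $\Psi$ extends analytically to $\eps=0$, with
\[
\Psi_0(\lambda,t,\mu,v)=
\Big(\Big(\sum_j\lambda_ja_i(t_j)\Big)_i,\ \Big(\sum_l\mu_l\psi_{i'}(v_l)\Big)_{i'}\Big).
\]
The two parts of $\Psi_0$ involve separate variables. Hence $\Psi_0$ vanishes at
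$(\lambda^0,t^0,\mu^0,v^0)$ and has a surjective differential there. By the implicit
function theorem, for a small fixed $\eps>0$, the map $\Psi_\eps$ takes every value
near $0$. It does so at points where $\lambda_j>0$ whenever $\lambda_j^0>0$. Thus
the functionals $L$ cover a neighborhood of $0$ in $W^*$, and their positive
multiples cover $W^*$.

The length is at most $\Theta+C\Delta$, and at most $c^d/d!+C\Delta$ weights are
negative, where
\[
\Delta:=\kappa^{d-1-1/9}+c^{d-1/2}+c^{\frac1{d-1}}\,m^{\frac{d-2}{d-1}}.
\]
Put $X:=d!\,\Theta\ge1$. By \eqref{theta}, $\kappa\le X^{1/(d-1)}$, $c\le X^{1/d}$
and $m\le X^{d/(d-1)}$. Therefore
\[
\Delta\le X^{1-\frac1{9(d-1)}}+X^{1-\frac1{2d}}+X^{1-\frac1{d(d-1)^2}}
\le3X^{1-1/d^3}.\qedhere
\]
\end{proof}

\begin{exm}
Let $S\subseteq\R^n$ be semialgebraic, possibly unbounded, with local dimension at
least $n-c$ everywhere. Apply Theorem~\ref{upper} to the normalizations of the
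vectors $(1,x)$, $x\in S$. It shows that the integrals of any $m$ integrable
polynomials of degree at most $d$, against any signed measure on $S$, are reproduced
by a signed measure with at most $\Theta+C\Theta^{1-1/d^3}$ atoms in $S$. For $m$
cubic polynomials on a box or a sphere of any dimension, $(6^{-1/3}+o(1))\,m^{2/3}$
atoms suffice.
\end{exm}

\begin{exm}
Prescribe all $m=\binom{n+d-1}{d}$ entries of $\mA$, and let $K$ be a spherical cap.
Then $c=0$ and $\kappa=n+O(1)$. So every real symmetric tensor has a decomposition
of length at most $(1+o(1))\,n^{d-1}/d!$ with all vectors in $K$, however small the
cap is. This is asymptotically the generic complex rank, and half the bound in
\cite{BT}.
\end{exm}

\section{Sharpness of the length bound}\label{s5}

One might expect the nodes forced by the constraints to help in solving the other
equations. The two costs in $\Theta$ would then combine as a maximum. The following
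construction prevents this by confining those nodes to very small pieces of $K$.

\begin{thm}\label{lower}
For all $m\ge1$ and $c\ge0$, there are a set \eqref{K} of codimension $c$ with
$|\mathcal E|=c$, and a solvable system of $m$ equations, such that every solution
has length at least $\frac{\kappa}{\kappa+2}\min\{m,\Theta\}$. Consequently,
\eqref{main} holds.
\end{thm}

\begin{proof}
Let $N=\lceil\kappa\rceil$, and write $x=(x_0,v,y)\in\R\times\R^c\times\R^N$. Let
$Q:=\{\alpha\in\N^c:\alpha_1+\dots+\alpha_c\le d\}$ and
\[
B:=|Q|=\binom{c+d}{d}\ge\frac{c^d}{d!}.
\]
For points $y_\alpha\in\R^N$ and a radius $0<\eps<1/2$, to be chosen below, put
$p_\alpha:=(1,\alpha,y_\alpha)$. Let $K$ be the set of unit vectors with $x_0\ge0$
and
\[
\prod_{a=0}^d(v_i-ax_0)=0\quad(i=1,\dots,c),\qquad
\prod_{\alpha\in Q}\big(\|x-x_0p_\alpha\|^2-\eps^2x_0^2\big)\le0.
\]
The last inequality excludes $x_0=0$, and it places $x/x_0$ in one of $B$ disjoint
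balls. So $K$ is the disjoint union of the pieces $K_\alpha$, where $K_\alpha$
consists of the normalizations of the vectors $(1,\alpha,y)$ with
$\|y-y_\alpha\|\le\eps$. Its codimension is $c$. Apply \eqref{lagr} with $e=d$ and
$z=(dx_0-\sum_iv_i,\ v)$. After scaling, we get forms $L_\alpha(x_0,v)$ of degree
$d$ such that $L_\alpha(1,\beta)$ is $1$ for $\beta=\alpha$ and $0$ for the other
$\beta\in Q$.

If $m\le B$, take $m$ of the forms $L_\alpha$, with right hand sides $1$. Every
solution has a node in each of $m$ pieces, so its length is at least $m$.

Let $m>B$. Take all the $L_\alpha$, with right hand sides $1$. Take also a vector
$\pi(y)$ of $m-B$ distinct monomials of degree $d$ in $y$, with right hand side
$b'\in\R^{m-B}$. There are enough monomials, since $N^d/d!\ge m$. These $m$ forms
are linearly independent on $K$, so the system is solvable for every $b'$. Each
solution has a node in every $K_\alpha$. If its length is $B+e$, then rescaling its
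nodes to $x_0=1$ gives
\begin{equation}\label{rep}
b'=\sum_{\alpha\in Q}\lambda_\alpha\pi(z_\alpha)+\sum_{l=1}^e\mu_l\pi(w_l),
\end{equation}
where $\|z_\alpha-y_\alpha\|\le\eps$ for all $\alpha$.

Let $Z_e\subseteq\R^{NB}\times\R^{m-B}$ be the set of all pairs $((z_\alpha),b')$
that satisfy \eqref{rep} for some $\lambda,\mu,w$, with no restriction on the nodes.
It is a polynomial image of a space of dimension $NB+B+e(N+1)$. So it is nowhere
dense whenever $e(N+1)<m-2B$. Choose $((y_\alpha),b')$ outside the closures of these
finitely many sets. Then choose $\eps$ so small that $((z_\alpha),b')$ stays outside
them whenever $\|z_\alpha-y_\alpha\|\le\eps$ for all $\alpha$. Every solution now
has $e\ge\max\{0,(m-2B)/(N+1)\}$. Since $N+1\le\kappa+2$, its length is at least
\[
B+\frac{m-2B}{\kappa+2}=\frac{\kappa}{\kappa+2}\Big(B+\frac m\kappa\Big)
\ge\frac{\kappa}{\kappa+2}\,\Theta.
\]
This proves the lower bound in \eqref{main}. The upper bound follows from
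Theorem~\ref{upper} and the bound $r\le m$.
\end{proof}

The term $m/\kappa$ is needed on every set of large enough dimension. With
Theorem~\ref{upper}, the next proposition gives item (i) of the introduction.

\begin{prop}
If $K\subseteq\Sph^{n-1}$ is semialgebraic and $\dim K\ge\kappa$, then some solvable
system of $m$ equations has no solution of length less than $m/(\kappa+1)$.
\end{prop}

\begin{proof}
Let $N=\lceil\kappa\rceil$. There is a linear map $y:\R^n\to\R^N$ such that $y(K)$
has nonempty interior. Let $\pi(y)$ be a vector of $m$ distinct monomials of degree
$d$ in $y$. They are linearly independent on $K$, so every right hand side is
attained. Those attained with length at most $r$ have the form
$\sum_{j=1}^r\pm\pi(w_j)$ with $w_j\in\R^N$. They lie in a semialgebraic set of
dimension at most $rN$, which is not all of $\R^m$ if $r<m/N$.
\end{proof}

The following examples show the limits of Theorem~\ref{upper}.

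\begin{exm}
Negative coefficients cannot be excluded. Let $n=m-1$, and let $K$ be the
nonnegative part of $\Sph^{n-1}$, so that $c=0$. Take $f_i=x_i^d$ and $b_i=1$ for
$i\le n$, and
\[
f_m=(x_1+\dots+x_n)^d-\sum_ix_i^d,\qquad b_m=0.
\]
On $K$, the form $f_m$ is nonnegative and vanishes only at the $\mathbf e_i$. So a
solution with positive coefficients needs $m-1$ terms.
\end{exm}

\begin{exm}
The condition $d\ge3$ is needed. For $d=2$, prescribing all entries of the identity
matrix requires $n\sim\sqrt{2m}$ terms, whereas $m/\kappa=\sqrt{m/2}$.
\end{exm}

\begin{exm}\label{obj}
The method of \cite{HNW} minimizes $\int R_1\,d\mu_1+\int R_2\,d\mu_2$ over positive
measures on $K$ with $\int f_i\,d(\mu_1-\mu_2)=b_i$, for generic sums of squares
$R_1,R_2$. It need not achieve the bound of Theorem~\ref{upper}. Let $n=m$,
$K=\Sph^{n-1}$, $f_i=x_i^d$ and $b_i=1$. The tensor $(1,\dots,1)^{\otimes d}$ is a
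solution of length one. On $K$ we have $|\sum_ix_i^d|\le1$, with equality only at
the points $\pm\mathbf e_i$. So a solution with $\sum_j|\lambda_j|\le m$ has length
at least $m$. By compactness, this remains true for $\sum_j|\lambda_j|\le m+\eps$,
for some $\eps>0$. Comparison with the solution $\sum_i\mathbf e_i^{\otimes d}$ now
shows that, for all $R_1,R_2$ close enough to $1$ on $K$, no minimizer has length
less than $m$.
\end{exm}

\section{Conclusion}

For each fixed order $d\ge3$, we have found the asymptotic worst-case length of
$K$-decomposable solutions in terms of the number of equations and the codimension
of $K$. The equations cost $(m^{d-1}/d!)^{1/d}$ terms, the constraints cost $c^d/d!$
terms, and these costs add until they reach $m$. We have not optimized the error
exponent. The solutions we construct can have very large coefficients, and
Example~\ref{obj} shows that a generic objective can miss all short solutions. It
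remains open how much length must be given up when $\sum_j|\lambda_j|$ is required
to stay within a constant factor of its minimum.

\begin{thebibliography}{99}

\bibitem{Adl}
B.~\AA dlandsvik, Varieties with an extremal number of degenerate higher secant
varieties, \emph{J. Reine Angew. Math.}, \textbf{392}(1988), 16--26.

\bibitem{AH}
J.~Alexander and A.~Hirschowitz, Polynomial interpolation in several variables,
\emph{J. Algebraic Geom.}, \textbf{4}(1995), 201--222.

\bibitem{Bar}
A.~Barvinok, Problems of distance geometry and convex properties of quadratic maps,
\emph{Discrete Comput. Geom.}, \textbf{13}(1995), 189--202.

\bibitem{BT}
G.~Blekherman and Z.~Teitler, On maximum, typical and generic ranks,
\emph{Math. Ann.}, \textbf{362}(2015), 1021--1031.

\bibitem{BC}
A.~Taveira Blomenhofer and A.~Casarotti, Nondefectivity of invariant secant
varieties, arXiv:2312.12335.

\bibitem{BCR}
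J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BM}
J.~Buczy\'nski and M.~Micha{\l}ek, The asymptotics of maximal rank of three-way
tensors, arXiv:2611.34052.

\bibitem{Eis}
D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry},
Springer, 1995.

\bibitem{Gre}
M.~Green, Generic initial ideals, in: \emph{Six Lectures on Commutative Algebra},
Birkh\"auser, 1998.

\bibitem{HNW}
L.~Huang, J.~Nie and J.~Wang, Moment-SOS relaxations for moment and tensor recovery
problems, arXiv preprint, 2024.

\bibitem{Nen}
G.~Nenashev, A note on Fr\"oberg's conjecture for forms of equal degrees,
\emph{C. R. Math. Acad. Sci. Paris}, \textbf{355}(2017), 272--276.

\bibitem{Pat}
G.~Pataki, On the rank of extreme matrices in semidefinite programs and the
multiplicity of optimal eigenvalues, \emph{Math. Oper. Res.}, \textbf{23}(1998),
339--358.

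\end{thebibliography}
\end{document}
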